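# Optimal Regret for Smoothed Online Non-parametric Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller without a prior would like to compete with a rich class of auctions. Durvasula, Haghtalab, and Zampetakis [2023] showed that this is possible for $\Gamma$-smooth auctions and $\sigma$-smooth adversaries. With $n$ bidders, their average regret is $O(T^{-1/(4n+4)})$ against oblivious adversaries. Against adaptive adversaries it is $O(T^{-1/(8n+8)})$, for deterministic auctions only. We find the optimal rates.

1. For $n\ge3$, average regret $20\,\Gamma\sigma^{-(1-1/n)}T^{-1/n}$ is achievable against adaptive adversaries and randomized auctions. For $\Gamma\ge3n$, $\sigma\le1/2$, and large $T$, this is optimal up to an absolute constant, even for a known i.i.d. distribution.
2. For $n=2$, the optimal dependence on $T$ is $\Theta(T^{-1/2}\log^{3/4}T)$.
3. The number of rounds needed for regret $\epsilon$ has a bound that does not depend on $n$.

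Our algorithm solves one linear program of polynomial size per round.

## 1 INTRODUCTION

The revenue-optimal auction of Myerson [1981] requires independent values and a known prior. Online auction design drops both requirements. The seller chooses an auction in each round and is compared with the best auction of a target class in hindsight. When values are correlated, it is natural to make this class non-parametric.

Durvasula et al. [2023] gave the first guarantees of this kind. They assume that each valuation profile has density at most $1/\sigma$. Their target class consists of the auctions whose revenue level sets have boundary at most $\Gamma$. Their main theorem obtains average regret $\epsilon$ against an oblivious adversary after
$$\max\left\{\tilde O\big(\epsilon^{-(n+2)}(\Gamma/\sigma)^{2n+2}\big),\ O\big(\epsilon^{-(4n+4)}\big)\right\}$$
rounds, by running Hedge on an exponentially large cover. They ask for the right dependence on the parameters, for a bound polynomial in $n$, and for efficient algorithms.

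We know of no later improvement for this class. The general rates for smoothed online learning in Block et al. [2022], Blanchard [2025], and Voitovych et al. [2026] depend on VC or fat-shattering dimensions, which are infinite here [Durvasula et al., 2023, Claim 3.12]. The closest subsequent work is that of Di Gregorio et al. [2026] on two-agent problems, namely bilateral trade and joint ads. They obtain average pseudo-regret $O(\sigma^{-1}T^{-1/2}\log T)$ against oblivious adversaries, in time exponential in $\sqrt T$. In i.i.d. classification, smooth sets are essentially the box-counting class of Scott and Nowak [2006], who obtain the rate $T^{-1/n}$ up to logarithms.

### 1.1 Our Contributions

Our bounds are stated in terms of
$$\rho:=\frac{\Gamma}{\sigma^{1-1/n}\,T^{1/n}}.$$

**Upper bounds.** One algorithm handles adaptive adversaries and randomized auctions together.

**Theorem 4.1 (Informal).** *Smooth auctions can be learned with average regret $20\rho$ for $n\ge3$, and $O(\rho\log^{3/4}(2T/\sigma))$ for $n=2$, using one linear program per round.*

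For $n\ge3$, it follows that $(80\Gamma/\epsilon)^n/\sigma^{n-1}$ rounds suffice. The exponent can also be capped, because a bounded joint density forces strong competition when there are many bidders.

**Theorem 5.1 (Informal).** *For every $n\ge2$, $(\Gamma/(\sigma\epsilon))^{O(\log(e/\sigma)/\epsilon)}$ rounds suffice.*

**Lower bounds.** Both lower bounds hold when profiles are i.i.d. from a distribution known to the seller.

**Theorem 6.1 (Informal).** *For $n\ge3$, $\Gamma\ge3n$, and $\sigma\le1/2$, every algorithm has average regret $\Omega(\min\{1,\rho,2^{-11n}/\sigma\})$.*

In this range, the minimax regret is therefore $\Theta(\min\{1,\rho\})$ for each fixed $n$, jointly in $T$, $\Gamma$, and $\sigma$. The constants are independent of $n$ if $T\ge\sigma(2^{11n}\Gamma)^n$ or $\sigma\le2^{-11n}$.

**Theorem 6.3 (Informal).** *Even against deterministic, competition monotone auctions, the average regret is $\Omega_n(T^{-1/n})$ for $n\ge3$ and $\Omega(T^{-1/2}\log^{3/4}T)$ for $n=2$.*

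For two bidders, and for deterministic auctions, we thus determine the dependence on $T$. We do not determine the dependence on $\Gamma$ and $\sigma$ in those two cases.

### 1.2 Technical overview

**Envelopes.** We describe an auction by upper and lower bounds on its revenue over every dyadic box. This is a multiscale form of bracketing, which Haghtalab et al. [2020] brought to smoothed online learning. Smoothness gives linear constraints on these bounds. Truthfulness on a grid also gives linear constraints, as in Dobzinski et al. [2011].

**Adaptive adversaries.** We follow the perturbed leader, with a perturbation that imitates future data [Rakhlin et al., 2012]. Poisson perturbations were used against smooth adversaries by Haghtalab et al. [2022], and our analysis uses the potential view of Abernethy et al. [2014]. We center the perturbation and shrink it along a random clock. The potential then pays for the instability of the leader exactly, which avoids the logarithmic loss of coupling arguments.

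We bound the potential by coding dyadic trees, in the spirit of Scott and Nowak [2006]. For $n=2$ we use the matching theorem of Leighton and Shor [1989].

**Lower bounds.** Classification lower bounds do not transfer directly, since the comparator must be truthful and nearly optimal in expectation. For Theorem 6.1 we move payments between two bidders so that their sum rises at exactly one profile. For Theorem 6.3 we vary a reserve price within an equal-revenue interval. The two-bidder case adapts the recursive construction of Shor [1986] for up-right matching.

## 2 PRELIMINARIES

**Notation.** We write $\lambda$ for Lebesgue measure and $y_+=\max\{y,0\}$. Vectors are ordered coordinatewise. The letters $c,C$ denote positive absolute constants, and $c_n$ may depend on $n$. A *centered Poisson* variable with parameter $m$ is $\mathrm{Poi}(m)-m$.

### 2.1 Auctions

There are $n\ge2$ bidders with values $v\in[0,1]^n$. An *auction* $M$ consists of measurable allocations $x_i(v)\ge0$ with $\sum_ix_i(v)\le1$ and measurable payments $p_i(v)\ge0$. We require that bidding $b_i=v_i$ maximizes the utility $v_ix_i(b_i,v_{-i})-p_i(b_i,v_{-i})$ (DSIC), and that this maximum is nonnegative (IR). The revenue is $\mathrm{Rev}(M,v)=\sum_ip_i(v)\le\max_iv_i$.

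An auction is *deterministic* if its allocations lie in $\{0,1\}$. It is *competition monotone* if each $x_i$ is nonincreasing in $v_{-i}$. In the auctions we construct, ties between bids are broken by index.

**Fact 2.1** ([Myerson, 1981]).

(a) *A feasible allocation with each $x_i$ nondecreasing in $v_i$ is an auction under the payments $p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(s,v_{-i})\,ds$.*

(b) *Let the values be independent, where $v_i$ has distribution function $F_i$ and a positive density $f_i$ on its support $[a_i,1]$. Define the virtual value $\phi_i(y)=y-(1-F_i(y))/f_i(y)$. Every auction has expected revenue at most $\mathbb E\sum_ix_i(v)\phi_i(v_i)$. Equality holds if each bidder $i$ has zero utility at value $a_i$.*

### 2.2 Smoothness and Regret

The definitions in this subsection are those of Durvasula et al. [2023]. Let $\mathcal L_k^n$ be the lattice of $k^n$ closed boxes of side $1/k$ in $[0,1]^n$. A set *cuts* a box if the box meets both the set and its complement.

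**Definition 2.2.** A set is *$\Gamma$-smooth* if it cuts at most $\Gamma k^{n-1}$ boxes of $\mathcal L^n_k$ for every $k$. The class $\mathcal M_\Gamma$ contains the auctions whose level sets $\{v:\mathrm{Rev}(M,v)\ge y\}$ are $\Gamma$-smooth for all $y\in[0,1]$.

We take $\Gamma\ge1$, since otherwise the case $k=1$ forces constant revenue.

**Fact 2.3** ([Durvasula et al., 2023, Lemma 3.5]). *An upward-closed subset of $[0,1]^n$ is $n$-smooth.*

In round $t$ the seller chooses an auction $M_t$ and then observes $v^t$. An adaptive adversary is *$\sigma$-smooth* if, given all earlier rounds, $v^t$ has density at most $1/\sigma$ and is independent of the seller's current random draws. The average regret is
$$\mathrm{AvgRegret}_T(\mathcal M)=\frac1T\,\mathbb E\Big[\sup_{M\in\mathcal M}\sum_{t\le T}\mathrm{Rev}(M,v^t)-\sum_{t\le T}\mathrm{Rev}(M_t,v^t)\Big].$$
All our estimates bound the supremum by measurable variables, so its own measurability plays no role. The *online sample complexity* $T(\epsilon)$ is the least number of rounds from which some algorithm guarantees average regret at most $\epsilon$.

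## 3 ENVELOPES OF SMOOTH AUCTIONS

In this section we embed $\mathcal M_\Gamma$ in a polytope. Fix $k=2^J$. The boxes of $\mathcal T_j:=\mathcal L^n_{2^j}$, for levels $0\le j\le J$, form a tree, and $B^+$ denotes the parent of $B$. Leaves are indexed by $a\in\{0,\dots,k-1\}^n$, where $a/k$ is the lower corner. A profile $v$ is assigned to the leaf $B(v)$ with index $a_i=\min\{\lfloor kv_i\rfloor,k-1\}$.

### 3.1 Envelopes

**Definition 3.1.** An *envelope* assigns to each box of the tree an interval $[\ell_B,h_B]\subseteq[0,1]$, of width $w_B=h_B-\ell_B\ge0$, such that:

- (E1) $[\ell_B,h_B]\subseteq[\ell_{B^+},h_{B^+}]$;
- (E2) $\sum_{B\in\mathcal T_j}w_B\le\Gamma2^{j(n-1)}$ for every $j$;
- (E3) $\ell_B\le h_{B'}$ whenever $B$ and $B'$ have the same level and intersect.

**Lemma 3.2.** *For $M\in\mathcal M_\Gamma$, the numbers $\ell^M_B=\inf_B\mathrm{Rev}(M,\cdot)$ and $h^M_B=\sup_B\mathrm{Rev}(M,\cdot)$ form an envelope.*

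*Proof.* (E1) and (E3) are immediate. If $\ell^M_B<y<h^M_B$, then the level set at $y$ cuts $B$. Integrating the number of cut boxes over $y\in[0,1]$ gives (E2). ∎

### 3.2 Grid Auctions

A *grid auction* uses a constant allocation $x(a)$ on the profiles assigned to leaf $a$. We require $x_i(a)\ge0$, $\sum_ix_i(a)\le1$, and that $x_i(a)$ is nondecreasing in $a_i$. Its payments, from Fact 2.1(a), are linear in $x$:
$$p_i(a)=\sum_{s=1}^{a_i}\frac sk\big(x_i(s,a_{-i})-x_i(s-1,a_{-i})\big).\tag{1}$$

Let $\mathcal K$ be the set of triples $(\ell,h,x)$ in which $(\ell,h)$ is an envelope and $x$ is a grid auction that earns at least $\ell_B$ on every leaf $B$. This is a polytope with $O(nk^n)$ variables and $O(nk^{2n})$ constraints.

**Lemma 3.3.** *For each $M\in\mathcal M_\Gamma$ there is an $x$ with $(\ell^M,h^M,x)\in\mathcal K$.*

*Proof.* Let $x(a)$ be the allocation of $M$ at $a/k$. Fix the other bids at $a_{-i}/k$. In $M$, a bidder with value $s/k$ does not gain by bidding $(s-1)/k$. Her payments at these two bids therefore differ by at most the $s$-th term of (1). Her payment at value $0$ is zero by IR. Summing gives $\sum_ip_i(a)\ge\mathrm{Rev}(M,a/k)\ge\ell^M_B$ for the leaf $B$ with index $a$. ∎

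## 4 ADAPTIVE ADVERSARIES

We now state the main theorem.

**Theorem 4.1.** *Let $\Gamma\ge1$, $\sigma\in(0,1]$, and $T\ge1$. There is an algorithm that satisfies, against every adaptive $\sigma$-smooth adversary,*
$$\mathrm{AvgRegret}_T(\mathcal M_\Gamma)\le\begin{cases}20\,\rho,&n\ge3,\\ C\rho\log^{3/4}(2T/\sigma),&n=2.\end{cases}$$
*In each round it solves one linear program of size polynomial in $n$ and $T/\sigma$.*

*For any nonempty $\mathcal M\subseteq\mathcal M_\Gamma$, the same bounds on $\mathrm{AvgRegret}_T(\mathcal M)$ hold for a possibly inefficient algorithm that plays only auctions in $\mathcal M$. If $T$ is unknown, all bounds hold with an extra factor of $4$.*

The bound is nontrivial only if $1/\sigma\le T$, in which case the program has size $\mathrm{poly}(n,T)$. Its constraint matrix is rational with short entries. With unit-cost real arithmetic and sampling, each round therefore takes polynomial time [Vavasis and Ye, 1996].

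**Main proof ideas.** We run a linear online learning algorithm over $\mathcal K$ with reward $h_{B(v^t)}$. This overestimates the revenue of every comparator at every profile. It also overestimates our own revenue, but by at most $\Gamma/(\sigma k)$ per round in expectation. Section 4.1 bounds the regret of the linear problem by the supremum of a Poisson process. Section 4.2 estimates that supremum.

### 4.1 Following a Poisson-Perturbed Leader

Let $\mathcal C$ be a finite set and let $\mathcal H\subseteq[0,1]^{\mathcal C}$ be compact. In round $t$ a learner picks $h^t\in\mathcal H$, observes $B_t\in\mathcal C$, and earns $h^t_{B_t}$. Given the past, $B_t$ is independent of the learner's current draws and takes each value with probability at most $\theta$.

Put $S_t=\sum_{u\le t}e_{B_u}$, where $e_B$ is a coordinate vector. Let $\Psi(z)=\max_{h\in\mathcal H}\langle h,z\rangle$, and fix a measurable maximizer $h^*(z)$. Let $\nu_s\in\mathbb R^{\mathcal C}$ have independent centered Poisson coordinates with parameter $\theta s$.

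**Algorithm.** Start with $s_0=T$. In round $t$, draw a standard exponential variable $\xi_t$ and set $s_t=(s_{t-1}-\xi_t)_+$. Draw a fresh copy of $\nu_{s_t}$ and play $h^t=h^*(S_{t-1}+\nu_{s_t})$.

**Theorem 4.2.** *For every $T'\le T$,*
$$\mathbb E\Big[\Psi(S_{T'})-\sum_{t\le T'}h^t_{B_t}\Big]\le\mathbb E\,\Psi(\nu_T)+\tfrac12\sqrt T.$$

*Proof.* Define
$$\Phi_s(z)=\mathbb E\,\Psi(z+\nu_s),\qquad D_s(z,B)=\Phi_s(z+e_B)-\Phi_s(z)-\mathbb E\,h^*(z+\nu_s)_B.$$
Since $\Psi(y+e_B)\ge\Psi(y)+h^*(y)_B$, we have $D_s\ge0$. Jensen's inequality gives $\Phi_s\ge\Psi$.

We claim that $s\mapsto\Phi_s(z)$ is absolutely continuous on $[0,T]$ and that, almost everywhere,
$$\partial_s\Phi_s(z)=\theta\sum_BD_s(z,B).\tag{2}$$
Write $\Phi_s(z)=\sum_a\pi_s(a)\Psi(z+a-\theta s\mathbf1)$, where $\pi_s$ is the product Poisson mass function. It satisfies
$$\partial_s\pi_s(a)=\theta\sum_B\big(\pi_s(a-e_B)-\pi_s(a)\big).$$
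The function $s\mapsto\Psi(z+a-\theta s\mathbf1)$ is convex and Lipschitz. The number $-\theta\langle h^*(z+a-\theta s\mathbf1),\mathbf1\rangle$ is a subgradient, so it is the derivative almost everywhere. Since $|\Psi(y)|\le\|y\|_1$, the absolute derivatives of the terms have a sum that is bounded on $[0,T]$. We may thus differentiate term by term, which gives (2).

Call round $t$ *timely* if $s_t>0$. Let $S'_t$ count only the timely rounds, and set
$$V_t=\Phi_{s_t}(S_t')-\sum_{\text{timely }u\le t}h^u_{B_u}.$$
If $s_{t-1}=0$, then $V_t=V_{t-1}$. Otherwise condition on the past, and write $s=s_{t-1}$ and $z=S_{t-1}=S'_{t-1}$. The variable $s_t$ has mass $e^{-s}$ at $0$ and density $e^{y-s}$ on $(0,s)$. Moreover, $D_y\ge0$ and (2) give $\mathbb E\,D_y(z,B_t)\le\partial_y\Phi_y(z)$ for almost every $y$. Hence
$$\mathbb E[V_t-V_{t-1}\mid\text{past}]\le e^{-s}\Phi_0(z)+\int_0^se^{y-s}\big(\Phi_y(z)+\partial_y\Phi_y(z)\big)\,dy-\Phi_s(z)=0.$$

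It follows that $\mathbb EV_{T'}\le V_0=\mathbb E\Psi(\nu_T)$. The regret is at most $V_{T'}$ plus the number of untimely rounds among the first $T$. That number is distributed as $(T-\mathrm{Poi}(T))_+$, whose mean is $\frac12\mathbb E|\mathrm{Poi}(T)-T|\le\frac12\sqrt T$. ∎

### 4.2 Uniform Concentration of Envelopes

Let $N\ge1$, and choose $k=2^J$ with $N^{1/n}/2<k\le N^{1/n}$. Give the leaves independent centered Poisson variables $\nu(B)$ with parameter $N/k^n$. Extend $\nu$ additively to larger boxes and to sets of boxes of one level. Define
$$\Delta=\mathbb E\max_{\text{envelopes}}\ \sum_{B\in\mathcal T_J}h_B\,\nu(B).$$

**Theorem 4.3.** *If $n\ge3$, then $\Delta\le15\,\Gamma N^{1-1/n}$. If $n=2$, then $\Delta\le C\Gamma\sqrt N\log^{3/4}(2N)$.*

The planar case uses the following result.

**Fact 4.4** ([Leighton and Shor, 1989]; see [García Trillos and Slepčev, 2015, Theorem 1.1]). *Take $m$ independent uniform points in $[0,1]^2$. Let $d_m$ be the infimum of those $d$ for which their empirical measure can be coupled with $\lambda$ so that all mass moves a distance less than $d$. Then $d_m\le Cm^{-1/2}\log^{3/4}(2m)$ except with probability $O(1/m)$. Since $d_m\le\sqrt2$, a bound of the same form holds for $\mathbb Ed_m$.*

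*Proof of Theorem 4.3.* Suppose first that $n\ge3$. Telescoping along the tree gives
$$\sum_{B\in\mathcal T_J}h_B\nu(B)=h_{\rm root}\,\nu({\rm root})+\sum_{j=1}^JY_j,\qquad Y_j=-\sum_{B\in\mathcal T_j}(h_{B^+}-h_B)\nu(B).$$
The root contributes at most $\sqrt N/2$ to $\Delta$.

Fix $j\ge1$ and put $m_j=N2^{-jn}$. A *pattern* is a set $U$ of boxes of level at most $j$ that is closed under taking parents. Let $U_j=U\cap\mathcal T_j$ and $s(U)=2^n|U\setminus U_j|$, so that $|U_j|\le s(U)$.

Consider keeping the root, and then keeping each child of a kept box independently with probability $1/2$, down to level $j$. This produces each nonempty pattern $U$ with probability $2^{-s(U)}$. Hence $\sum_{U\ne\emptyset}2^{-s(U)}=1$.

A centered Poisson variable $X$ with parameter $m$ satisfies $\mathbb Ee^{-\eta X}\le e^{\eta^2m/2}$ for $\eta\ge0$. Therefore the variable
$$Z_j=\max_U\Big(-\frac{\nu(U_j)}{\sqrt{m_j}}-1.2\,s(U)\Big)$$
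satisfies $\mathbb Ee^{Z_j}\le1+\sum_{U\ne\emptyset}e^{-0.7s(U)}\le2$, and so $\mathbb EZ_j\le\ln2$.

Given an envelope and $y\in[0,1]$, let $U^y$ consist of the boxes of level less than $j$ with $\ell_B\le y<h_B$, and the boxes of level $j$ with $h_B\le y<h_{B^+}$. By (E1) this is a pattern. By (E2) and $n\ge3$,
$$\int_0^1s(U^y)\,dy\le2^n\Gamma\sum_{i<j}2^{i(n-1)}\le\tfrac83\,\Gamma2^{j(n-1)}.$$
Thus, for all envelopes simultaneously,
$$Y_j=-\int_0^1\nu(U^y_j)\,dy\le\sqrt{m_j}\,\big(Z_j+3.2\,\Gamma2^{j(n-1)}\big).$$
The right side has mean at most $4\Gamma\sqrt N\,2^{j(n/2-1)}$. Summing over $j$ gives at most
$$\frac{4\Gamma\sqrt N\,k^{n/2-1}}{1-2^{-1/2}}\le14\,\Gamma N^{1-1/n}.$$
Adding the root term proves the first claim.

Now let $n=2$. Generate $\nu$ from $m\sim\mathrm{Poi}(N)$ uniform points, with empirical measure $\hat\lambda$. Writing $h(v)=h_{B(v)}$, we have
$$\sum_Bh_B\nu(B)\le m\int h\,d(\hat\lambda-\lambda)+|m-N|,$$
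where the first term is zero if $m=0$.

For $m\ge1$ and $d>d_m$, couple $v\sim\hat\lambda$ with $v'\sim\lambda$ at distance less than $d$. Let $j\le J$ be the largest level with $2^{-j}\ge d$, or $j=0$ if there is none. Then $2^{-j}\le2d+1/k$, and the level-$j$ ancestors $A,A'$ of $B(v),B(v')$ intersect. By (E1) and (E3),
$$h(v)-h(v')\le h_A-\ell_{A'}\le\sum_{B\in\mathcal T_j:\,B\cap A'\ne\emptyset}w_B.$$
The box $A'$ is uniform in $\mathcal T_j$, and each box meets at most nine boxes of its level. By (E2), the right side has mean at most $9\Gamma2^{-j}$. Letting $d\downarrow d_m$ yields
$$\Delta\le18\Gamma\,\mathbb E[m\,d_m]+9\Gamma N/k+\sqrt N.$$
The claim follows from Fact 4.4, since $\sqrt m\log^{3/4}(2m)\le C(1+m/N)\sqrt N\log^{3/4}(2N)$ for $m\ge1$. ∎

### 4.3 Proof of Theorem 4.1

Set $N=T/\sigma$, so that $\Gamma N^{1-1/n}=\rho T$, and choose $k$ as in Section 4.2. Apply Theorem 4.2 with $\mathcal C=\mathcal T_J$, $B_t=B(v^t)$, and $\theta=1/(\sigma k^n)$. Take $\mathcal H$ to be the projection of $\mathcal K$ onto the leaf values of $h$. Then $\mathbb E\Psi(\nu_T)\le\Delta$.

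Each step maximizes a linear function over $\mathcal K$ and returns a triple $(\ell^t,h^t,x^t)$. The seller runs the grid auction $x^t$. By Lemma 3.3, every $M\in\mathcal M_\Gamma$ earns at most $\Psi(S_{T'})$ in the first $T'$ rounds. The seller earns at least $h^t_{B_t}-w^t_{B_t}$ in round $t$, and (E2) gives
$$\mathbb Ew^t_{B_t}\le\theta\,\Gamma k^{n-1}=\frac{\Gamma}{\sigma k}\le2\rho.$$
The total regret up to any time $T'\le T$ is therefore at most $\Delta+\frac12\sqrt T+2\rho T$.

To play within $\mathcal M$, choose finitely many of its auctions whose leaf vectors $h^M$ form a $1/T$-net, in the sup norm, of all leaf vectors from $\mathcal M$. Take this net as $\mathcal H$, and run the auction behind the selected vector. The same argument applies, and the net adds at most $1$ to the total regret. In both cases Theorem 4.3 gives the stated bounds.

If $T$ is unknown, restart on epochs of lengths $1,2,4,\dots$. The total regret is at most the sum over epochs, where the last epoch may be incomplete. This costs a factor of at most $(1-2^{-1/2})^{-1}<4$. ∎

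## 5 MANY BIDDERS

Durvasula et al. [2023] ask whether the sample complexity can be polynomial in $n$ when $\Gamma$ and $\sigma$ are fixed. It is in fact bounded. The reason is elementary, and it uses the seller's freedom to play outside $\mathcal M_\Gamma$.

**Theorem 5.1.** *For every $n\ge2$ and $\epsilon\in(0,1)$, the online sample complexity of $\mathcal M_\Gamma$ against adaptive $\sigma$-smooth adversaries satisfies*
$$T(\epsilon)\le\Big(\frac{C\Gamma}{\sigma\epsilon}\Big)^{d},\qquad d=1+\frac{2\ln(2e/\sigma)}{\epsilon}.$$

*Proof.* Let $v_{(2)}$ be the second-highest value. For $y\in[0,1]$,
$$\lambda\{v_{(2)}\le1-y\}=(1-y)^{n-1}\big(1+(n-1)y\big)\le2e^{-(n-1)y/2}.$$
No auction earns more than $1$. The second-price auction therefore has average regret at most
$$\int_0^\infty\min\Big\{1,\frac2\sigma e^{-(n-1)y/2}\Big\}\,dy=\frac{2\ln(2e/\sigma)}{n-1}.$$
This is at most $\epsilon$ if $n\ge d$. If $n<d$, Theorem 4.1 gives $T(\epsilon)\le(C\Gamma/(\sigma\epsilon))^{\max\{n,3\}}$, and $\max\{n,3\}\le d$. ∎

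The logarithm in the exponent is necessary. Fix $\epsilon<10^{-6}$, and let $\sigma\le2^{-33}$ and $\Gamma\ge\log_2(1/\sigma)$. Theorem 6.1 below, with $n=\lfloor\log_2(1/\sigma)/11\rfloor$, gives $T(\epsilon)\ge(\Gamma/\sigma)^{n-1}$. In this range, the worst case over $n$ is thus $(\Gamma/\sigma)^{\Theta(\log(1/\sigma))}$.

## 6 LOWER BOUNDS

Both constructions draw profiles i.i.d. from a fixed distribution $\mu$. In each round, any algorithm then earns in expectation at most the optimal revenue for $\mu$. We construct auctions that earn more in hindsight.

Both use the distribution $F$ on $[1/4,1]$ given by
$$\Pr_F[v\ge y]=\begin{cases}1/(4y),&1/4\le y\le1/2,\\1-y,&1/2\le y\le1.\end{cases}$$
Its density lies in $[1,4]$, and its virtual value is $(2y-1)_+$. The uniform distributions on $[0,1]$ and $[1/2,1]$ both have virtual value $2y-1$. Let $\mathrm{SP}$ denote the second-price auction with reserve $1/2$.

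### 6.1 The Dependence on All Parameters

**Theorem 6.1.** *Let $n\ge3$, $\Gamma\ge3n$, $\sigma\le1/2$, and $T\ge1$. There is a distribution of density at most $1/\sigma$ under which every algorithm has*
$$\mathrm{AvgRegret}_T(\mathcal M_\Gamma)\ge10^{-6}\min\{1,\ \rho,\ 2^{-11n}/\sigma\}.$$

The key step is a two-bidder auction whose revenue can be raised at a single profile. Set $\delta=1/80$, $\beta=4\delta^2$, and $Z=[1/4+\delta,1/2-\delta]^2$. Let
$$R=\mathbb E_{y\sim F\times F}\max_i(2y_i-1)_+\le1/2.$$
By Fact 2.1(b), no two-bidder auction earns more than $R$ in expectation under $F\times F$.

**Lemma 6.2.** *There are two-bidder auctions $A$ and $(A_z)_{z\in Z}$ such that:*

1. *$\mathrm{Rev}(A,y)$ is nondecreasing in $y$ and is at most $\max\{1/2,\min(y_1,y_2)\}$;*
2. *the expected revenue of $A$ under $F\times F$ is $(1-\beta)R$;*
3. *$\mathrm{Rev}(A_z,y)=\mathrm{Rev}(A,y)+\frac\delta2\mathbb 1[y=z]$ for every $y\in[0,1]^2$.*

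*Proof.* On $[0,1/2)^2$, let $A$ allocate $x_i=\frac12\ln\max\{4y_i,1\}$. Elsewhere it allocates $1-\beta$ to the higher bidder and nothing to the other. This rule is feasible and monotone, and we use the payments of Fact 2.1(a). There are three cases.

- If both values are below $1/2$, then $p_i=\frac12(y_i-\frac14)_+$, so the revenue is at most $1/4$.
- If exactly one is at least $1/2$, the revenue is $\frac18+\frac12(1-\beta-\frac12\ln2)$. This lies between $1/4$ and $(1-\beta)/2$.
- If both are at least $1/2$, the revenue is $(1-\beta)\min(y_1,y_2)$.

These formulas give the first property. Fact 2.1(b) gives the second.

For $z\in Z$, define
$$g(y)=\tfrac12\big(\delta-\|y-z\|_\infty\big)_+\,\mathbb 1[y_1\ge z_1,\ y_2\le z_2].$$
This function vanishes outside $(1/4,1/2)^2$. The payments of $A_z$ are
$$p_1^z=p_1+g,\qquad p_2^z=p_2-g+\tfrac\delta2\mathbb 1[y=z],$$
so the third property holds.

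We check that $p^z_i$ is nondecreasing in $y_i$. As $y_1$ increases, $g$ can jump only at $z_1$, and only upward. As $y_2$ increases, it can jump only at $z_2$, and only downward. Apart from these jumps, its slopes are at most $1/2$ in absolute value, while $p_i$ has slope $1/2$ in $y_i$ on $(1/4,1/2)^2$. On the line $y_1=z_1$, the indicator term makes the upward jump of $p^z_2$ occur at $z_2$ instead of just after it. Both payments are thus monotone.

Now define the allocation by
$$x_i^z(y)=\frac{p^z_i(y)}{y_i}+\int_0^{y_i}\frac{p_i^z(s,y_{-i})}{s^2}\,ds,\tag{3}$$
with $x_i^z=0$ when $y_i<1/4$. Equation (3) is the payment identity of Fact 2.1(a) solved for the allocation. In particular, it also holds for $A$. The allocation is monotone: fixing the other bid, for $s<s'$ we get
$$x^z_i(s')-x^z_i(s)\ge\frac{p^z_i(s')-p^z_i(s)}{s'}\ge0.$$

It remains to check feasibility. Since $p_2^z\le p_2$, we have $x_2^z\le x_2$. Since $\int g(s,y_2)\,ds\le\delta^2/4$, we have $x_1^z\le x_1+4g+\beta$. On $[0,1/2)^2$ the total allocation is thus at most $\ln2+2\delta+\beta<1$. Elsewhere $g=0$, and the total is at most $(1-\beta)+\beta=1$. ∎

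The auction $A$ gives up revenue of order $\delta^2$ to make room for a gain of order $\delta$. A third bid lets us choose $z$ separately for many observed profiles.

*Proof of Theorem 6.1.* Let
$$m=\tfrac1{48}\min\{1,\rho,2^{-11n}/\sigma\},\qquad b=(16m\sigma)^{1/(n-2)}\le2^{-11}.$$
Let $\mu_0=F\times F\times\mathrm{Unif}[0,b]^{n-2}$, and let $\mu_1$ be uniform on $\{v_3\ge1/2\}$. Their supports are disjoint. Hence $\mu=m\mu_0+(1-m)\mu_1$ has density at most $\max\{16m/b^{n-2},2\}=1/\sigma$.

*The algorithm's revenue.* Under $\mu_0$, the first two bidders pay at most $R$ in expectation, conditional on the other bids. The remaining bidders pay at most $b$ in total. Under $\mu_1$, Fact 2.1(b) shows that $\mathrm{SP}$ is optimal; call its expected revenue $R_1$. Every auction therefore has expected revenue at most
$$m(R+b)+(1-m)R_1.\tag{4}$$

*The comparator.* Almost surely, all observed coordinates are irrational and the values $v_3^t$ are distinct. Let $X$ be the number of rounds with $v^t_3<1/2$ and $(v^t_1,v^t_2)\in Z$. Put $P=\lceil mT\rceil$, and mark the first $\min\{X,P\}$ of these rounds. Define $M$ as follows.

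- If $v_3\ge1/2$, run $\mathrm{SP}$.
- If $(v_3,\dots,v_n)=(v_3^t,\dots,v_n^t)$ for a marked $t$, run $A_{(v_1^t,v_2^t)}$ on bidders 1 and 2.
- Otherwise, run $A$ on bidders 1 and 2.

Bidder 3 is treated exactly as in $\mathrm{SP}$. A bidder $i\ge4$ either faces $\mathrm{SP}$ or is excluded, depending only on $v_3$. Bidders 1 and 2 cannot affect which auction is run. So $M$ is DSIC and IR.

Let $f(v)=\mathrm{Rev}(A,(v_1,v_2))$ for $v_3<1/2$, and $f(v)=\max\{1/2,v_{(2)}\}$ otherwise. By Lemma 6.2, $f$ is nondecreasing. The revenue of $M$ equals $f+\delta/2$ at the marked profiles and equals $f$ everywhere else.

*Smoothness.* A box cut by a level set of $M$ either contains a marked profile or is cut by the corresponding level set of $f$. By Fact 2.3, at most $nk^{n-1}$ boxes of $\mathcal L_k^n$ are of the second kind.

To count the first kind, put $k_0=(T/\sigma)^{1/n}$, so that $\rho=\Gamma/(\sigma k_0)$. If $k\le k_0$, we count all boxes meeting $[0,1]^2\times[0,b]^{n-2}$. Since $b^{n-2}\le\Gamma/(3k_0)$, their number is at most
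$$k^n\min\{1,b+1/k\}^{n-2}\le k^n\big(b^{n-2}+n/k\big)\le(\Gamma/3+n)k^{n-1}.$$
If $k>k_0$, we use that each marked profile lies in a single box, and
$$P\le\Gamma k_0^{n-1}/48+1\le(\Gamma/3+n)k^{n-1}.$$
As $2n+\Gamma/3\le\Gamma$, we conclude that $M\in\mathcal M_\Gamma$.

*The gain.* The variable $X$ is binomial with mean $qmT$, where $q=(F\times F)(Z)\in[0.19,0.25]$. For integers $X\ge0$ and $P\ge1$ we have $(X-P)_+\le X(X-1)/(2P)$. Hence
$$\mathbb E\min\{X,P\}\ge qmT(1-q/2)\ge\tfrac78\,qmT.$$
Also $\mathbb E_\mu f=m(1-\beta)R+(1-m)R_1$. Comparing with (4), the average regret is at least
$$m\Big(\frac{7q\delta}{16}-\beta R-b\Big)\ge m\,(0.00103-0.00032-0.00049)\ge\frac m{5000}.$$
This proves the theorem. ∎

### 6.2 Deterministic Auctions and Two Bidders

The comparator above is randomized, and it exploits modifications on sets of measure zero. The lower bound in $T$ needs neither feature.

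**Theorem 6.3.** *Let $\mu=F\times\mathrm{Unif}[0,1]^{n-1}$, which has density at most $4$. Let $\mathcal M$ be the class of deterministic, competition monotone auctions in $\mathcal M_{3n}$. For all sufficiently large $T$, every algorithm has, under $\mu$,*
$$\mathrm{AvgRegret}_T(\mathcal M)\ge\begin{cases}c_nT^{-1/n},&n\ge3,\\c\,T^{-1/2}\log^{3/4}T,&n=2.\end{cases}$$

Let $Q=[0,1/2)^{n-1}$, and let $r:Q\to[1/4,1/2]$ be nondecreasing. If $v_{-1}\in Q$, the auction $M_r$ offers the item only to bidder 1, at price $r(v_{-1})$. Otherwise it runs $\mathrm{SP}$. Each bidder faces a threshold price that is nondecreasing in the other bids, and $M_r$ is DSIC, IR, and competition monotone.

Extend $r$ by $1/2$ outside $Q$. For $y>1/2$, the level set of $M_r$ is $\{v_{(2)}\ge y\}$. For $0<y\le1/2$, it is
$$\{v_{-1}\notin Q\}\cup\big(\{v_1\ge r(v_{-1})\}\cap\{r(v_{-1})\ge y\}\big).$$
Each of these sets is upward closed after reflecting some coordinates. A box cut by a union or intersection is cut by one of its members, so Fact 2.3 gives $M_r\in\mathcal M$. By Fact 2.1(b), every $M_r$ attains the optimal expected revenue $R^*$ for $\mu$.

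We choose $r$ by inspecting the data. Let $\Pi$ be a Poisson process with intensity $T\mu$. A *testing procedure* reads the counts $\Pi(W_i)$ of a bounded number of disjoint sets $W_i\subseteq[1/4,1/2]\times Q$ of positive measure. Each set may depend on the earlier counts. From these counts it outputs one of finitely many functions $r$ as above. We require that $M_r$ sells on all of $W_i$ if $\Pi(W_i)>T\mu(W_i)$, and on none of $W_i$ otherwise.

**Lemma 6.4.** *For any testing procedure, write $m_i=T\mu(W_i)$. Every algorithm has*
$$T\cdot\mathrm{AvgRegret}_T(\mathcal M)\ge c\,\mathbb E\sum_i\min\{m_i,\sqrt{m_i}\}.$$

*Proof.* Let $G(t)=\mathbb E\max_r\sum_{u\le t}(\mathrm{Rev}(M_r,v^u)-R^*)$, where $r$ ranges over the possible outputs. The total regret is at least $G(T)$. The function $G$ is subadditive, and it is nondecreasing by Jensen's inequality. Thus $G(t)\le(1+t/T)G(T)$, and
$$2G(T)\ge\mathbb E\,G(\mathrm{Poi}(T))\ge\mathbb E\int\mathrm{Rev}(M_r,\cdot)\,d(\Pi-T\mu),$$
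where $r$ is now the output of the procedure.

Condition on all counts read. This fixes $r$ and the sets $W_i$. The conditional mean measure of $\Pi$ is $T\mu$ outside these sets and $\Pi(W_i)\mu/\mu(W_i)$ on $W_i$. Since each sale earns at least $1/4$, the last expectation is at least $\frac14\mathbb E\sum_i(\Pi(W_i)-m_i)_+$.

Given the earlier counts, $Y=\Pi(W_i)-m_i$ is centered Poisson with parameter $m_i$. Hölder's inequality gives
$$2\,\mathbb EY_+=\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}=\frac{m_i}{\sqrt{1+3m_i}},$$
and the lemma follows. ∎

*Proof of Theorem 6.3.* Suppose first that $n\ge3$. Let $L=\lfloor T^{1/n}\rfloor$ and $\eta=1/(4nL)$. Split $Q$ into equal half-open cubes $Q_a$, indexed by $a\in\{0,\dots,L-1\}^{n-1}$. With $|a|=\sum_ja_j$, test the sets
$$W_a=\big[\tfrac14+|a|\eta,\ \tfrac14+(|a|+1)\eta\big)\times Q_a.$$
On $Q_a$, let $r$ be the lower endpoint of this interval if the count exceeds its mean, and the upper endpoint otherwise. Every such $r$ is nondecreasing and takes values in $[1/4,1/2]$. Each mean is at least $c_n$, so Lemma 6.4 gives total regret $\Omega_n(L^{n-1})=\Omega_n(T^{1-1/n})$.

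Now let $n=2$. Put $D=\lfloor\frac12\log_9T\rfloor$ and $\kappa=1/(16\sqrt D)$. For an interval $I$ and an affine function $u$ on it, define the *band*
$$\{v:\ v_2\in I,\ |v_1-u(v_2)|\le\kappa|I|/2\}.$$
Start with $I=[0,1/2)$ and $u(v_2)=5/16+v_2/4$. This band lies in $[1/4,1/2]\times Q$.

We proceed for $D$ generations. A piece $(I,u)$ is frozen permanently if its slope is outside $[1/8,3/8]$. Any other piece is refined as follows, with $d=\kappa|I|/3$.

1. Test the set $W$ of profiles with $v_2$ in the middle third of $I$ and $|v_1-u(v_2)|<d/2$.
2. Let $\tau$ be the continuous function that is $0$ at the ends of $I$, equals $d$ on the middle third, and is affine on the outer thirds.
3. Replace $u$ by $u-\tau$ if the count exceeds its mean, and by $u+\tau$ otherwise. The three thirds become new pieces.

The new bands have half-height $d/2$, while the old band has half-height $3d/2$. They therefore lie in the old band and avoid $W$. It follows that all tests are disjoint, and that the final function $r$ passes on the required side of each test. This function is continuous with slopes at least $1/8-\kappa>0$. So the construction is a testing procedure.

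To count the tests, fix all their outcomes and draw $v_2$ uniformly from $[0,1/2)$. Each refinement changes the slope by $\kappa,0,-\kappa$ on the three thirds, in some order. The slope at $v_2$ is thus a martingale across generations. It starts at $1/4$ and has variance at most $D\kappa^2=1/256$. By Chebyshev's inequality, frozen pieces cover at most a quarter of $[0,1/2)$. Generation $j\in\{0,\dots,D-1\}$ therefore makes at least $\frac34\cdot3^j$ tests.

Each of these tests has area $\kappa9^{-j}/36$. Its mean is at least $T\kappa9^{-j}/36$, which exceeds $1$ for large $T$. Lemma 6.4 now gives total regret at least
$$c\sum_{j<D}3^j\sqrt{T\kappa9^{-j}}=cD\sqrt{T\kappa}=\Omega\big(\sqrt T\log^{3/4}T\big).$$
This completes the proof. ∎

## 7 CONCLUSIONS

We determined the optimal dependence on $T$ for learning smooth auctions with any number $n\ge2$ of bidders. For $n\ge3$ we also determined the joint dependence on $\Gamma$ and $\sigma$. At these rates, an adaptive adversary is no harder than a known distribution, and linear programming suffices to attain them. Several questions remain.

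- *Two bidders and deterministic auctions.* The construction of Theorem 6.1 needs both randomization and a third bid. Without them, the dependence on $\Gamma$ and $\sigma$ may be milder.
- *Short horizons with many bidders.* When $2^{-11n}/\sigma$ is the smallest term in Theorem 6.1, our bounds can differ by a factor of $2^{O(n)}$. Theorem 5.1 shows that $\min\{1,\rho\}$ is not always the right rate in this range.
- *Efficient play within the class.* Our efficient algorithm runs randomized grid auctions, which need not be $\Gamma$-smooth. We do not know whether the same regret can be reached efficiently with smooth or deterministic auctions only.
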